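# Estimation in Walk-Summable Gaussian Models over Bursty Links: Acceleration at the Mean Waiting Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the number of communication rounds needed to compute the means of a walk-summable Gaussian graphical model when links fail in bursts. Each link is an independent two-state Markov chain that is down a fraction $p$ of the time, with outages of mean length $1/\beta\ge2$. A packet therefore waits $\tau=p/\beta$ rounds at a link on average. Suppose that the model has walk-summability margin $\varepsilon\le1/2$, that its information matrix is known in advance, and that a message can hold $\lceil\log_2(2/p)\rceil$ scalars. For a sufficiently small normalized mean squared error $\delta$, we show that the worst-case number of rounds is $\Theta\big(((1+\tau)/\sqrt\varepsilon+1/\beta)\log(1/\delta)\big)$. With one scalar per message, the upper bound grows by a factor of at most $O(\sqrt{\log(2/p)})$. The upper bound comes from a deterministic linear protocol and does not depend on the size or degree of the graph. The lower bound holds for all protocols. We also show that Embedded Trees iterations with local memory, started at zero, need a worst-case number of rounds at least linear in $1/\varepsilon$, however their subgraphs are chosen.**

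***Index Terms*— Gaussian graphical models, walk-sums, distributed estimation, link failures, acceleration, minimax lower bounds.**

## I. Introduction

Computing the conditional mean of a Gaussian graphical model amounts to solving a sparse linear system $Jx=h$. In a sensor network, each node holds one entry of $h$ and must obtain the corresponding entry of $x$ by exchanging messages with its neighbors. The links that carry these messages are unreliable, and a link that has failed tends to stay down for some time.

Chandrasekaran, Johnson, and Willsky [1] analyzed a broad family of iterations for this problem, building on Embedded Trees [2] and on the work of Delouille et al. [3]. Each iteration performs exact inference on a subgraph of working links, and a missing message is replaced by the last one received. They proved convergence in every walk-summable model, provided that every link is used infinitely often. Their experiments use links that fail with probability $\alpha$ and recover with probability $\beta$. Their analysis gives no rate in this setting, and they ask how to optimize the rate of convergence while avoiding failed links.

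Let $\varepsilon$ be the margin by which the model is walk-summable. With reliable links, Chebyshev iteration [4] reduces the dependence on $\varepsilon$ from $1/\varepsilon$ to $1/\sqrt\varepsilon$. With failing links, two time scales could govern the price of this acceleration. One is the outage length $1/\beta$. The other is the mean waiting time $\tau=p/\beta$ of a single packet, where $p=\alpha/(\alpha+\beta)$. When outages are rare and long, the second is much smaller.

Existing approaches to acceleration are tied to the first scale. A synchronizer [5] makes every node wait for all of its neighbors, so the effect of an outage spreads through the network. Analyses of lossy splitting methods [6] and of accelerated randomized gossip [7] assume independence over time, and taking one step per mixing time to approximate this costs order $1/\beta$ rounds per step. The bound of Metelev et al. [8] for Markovian networks also has the mixing time as a factor. Dvinskikh et al. [9] accelerate consensus on networks that stay fixed between occasional changes, whereas a large network with independent links changes in almost every round. Even et al. [10] replace the worst delay in the network by local delay bounds, but their rate is linear in a spectral gap. We know of no earlier bound that combines square-root acceleration with the mean waiting time under bursty failures.

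In this paper, we show that the two can be combined, and we prove a matching lower bound. Let $L=\lceil\log_2(2/p)\rceil$. The table lists worst-case rounds per unit of $\log(1/\delta)$, up to absolute constants, for $\varepsilon\le\min\{p^2,1/2\}$, $\beta\le1/2$, and error $\delta\to0$.

| Method | Rounds | Result |
|---|---|---|
| Iterations of [1] on forests, started at zero | at least $(1+\tau)/\varepsilon$ | Theorem 3 |
| Iterations of [1] on any subgraphs, started at zero | at least $\tau/\varepsilon$ | Theorem 3 |
| Chebyshev iteration completed with a synchronizer | at least $1/(\beta L\sqrt\varepsilon)$ | Proposition 3 |
| Any protocol with one exchange per round | at least $(1+\tau)/\sqrt\varepsilon$ | Theorem 2 |
| Protocol of Section III, $L$ scalars per message | at most $(1+\tau)/\sqrt\varepsilon$ | Theorem 1 |

Relative to a cost of $1/\beta$ rounds per accelerated step, the gain is a factor of order $1/(p+\beta)$, which is unbounded. Our protocol needs no acknowledgments, and its analysis allows failures on different links to be correlated. Unlike the iterations of [1], it uses the parameters $\varepsilon,\alpha,\beta$ and a positive vector certifying walk-summability. This vector depends on $J$ alone.

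The construction draws on several known ideas. We rewrite the system as a damped orthogonal recursion on directed edges. This is Szegedy's quantum walk [11], and closely related recursions occur in Peaceman-Rachford and min-sum splitting [6, 12]. We then take proximal steps [13] and solve several of them at once, as in waveform relaxation [14]. Unfinished work is carried forward in running sums [15] and analyzed with the virtual iterates used for error feedback [16]. The new point is that a proximal weight of order $p$ suffices to make stored messages safe, however long the outages are. Each proximal step then does the work of order $1/p$ accelerated steps.

Section II describes the models and the links. Section III presents the protocol, and Section IV bounds its running time. Section V contains the lower bounds, and Section VI concludes. The longer proofs are in the appendix.

## II. Walk-Summable Models and Failing Links

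### A. Models and error

Let $J=I-R$ be a normalized information matrix on a finite graph $\mathcal G=(V,\mathcal E)$. The matrix $R$ is symmetric, and $R_{s,t}\ne0$ exactly when $\{s,t\}\in\mathcal E$. Let $\bar R$ be its entrywise absolute value. The model is walk-summable if and only if $\|\bar R\|<1$ [17]. Unmarked norms are Euclidean or spectral, and $\log$ is the natural logarithm.

Fix $0<\varepsilon\le1/2$ and put $\rho=1-\varepsilon$. Let $\mathcal M_\varepsilon$ be the class of models, on all finite graphs, with $\|\bar R\|\le\rho$. The Perron-Frobenius theorem, applied to each connected component, gives a *certificate*: a vector $v$ with positive entries and $\bar Rv\le\rho v$. If the row sums of $\bar R$ are at most $\rho$, the all-ones vector is a certificate.

For $h\ne0$ and $x=J^{-1}h$, define the error of an estimate by

$$\operatorname{err}(\widehat x)=\frac{\varepsilon\|\widehat x-x\|^2}{x^TJx}.\tag{1}$$

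Since $\varepsilon I\preceq J\preceq2I$, the relative error $\|\widehat x-x\|^2/\|x\|^2$ lies between $\operatorname{err}(\widehat x)$ and $(2/\varepsilon)\operatorname{err}(\widehat x)$. For target errors $\delta\le\varepsilon$, using the relative error instead of (1) changes only the constants in our results.

### B. Failing links and protocols

Fix $0<\alpha\le1$ and $0<\beta\le1/2$. In each round $n=1,2,\ldots$, every link is either up or down. The links are independent stationary Markov chains that move from up to down with probability $\alpha$, and from down to up with probability $\beta$. We write

$$a=\frac\alpha\beta,\qquad p=\frac a{1+a},\qquad\tau=\frac p\beta,\qquad L=\lceil\log_2(2/p)\rceil.$$

Node $s$ initially knows $h_s$. In each round it may send $b$ real numbers to each neighbor, and they arrive if the link is up. The nodes share a round counter. The protocol may depend on $J$ and on all the parameters.

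**Definition 1:** $T_b(\delta)$ is the least $n$ such that every model in $\mathcal M_\varepsilon$ has an $n$-round protocol in which node $s$ outputs $\widehat x_s$, and $\mathbb E\operatorname{err}(\widehat x)\le\delta$ for every $h\ne0$.

Our upper bound uses only the following condition. Let $\mathcal F_n$ be the history of all links through round $n$. Every directed link is down in round 1 with probability at most $a$, and

$$\Pr(\text{down in round }n+1\mid\mathcal F_n)\le\begin{cases}\alpha&\text{if up in round }n,\\1-\beta&\text{if down in round }n.\end{cases}\tag{2}$$

We refer to these two requirements together as condition (2). By induction on $j$, they give

$$\Pr(\text{down in round }n+j\mid\mathcal F_n)\le a\big(1-(1-\beta)^j\big)+(1-\beta)^j\,\mathbf 1\{\text{down in round }n\}.\tag{3}$$

In particular, a link is down in any given round with unconditional probability at most $a$.

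### C. Waiting times

The lower bounds use the independent Markov model. Let $\nu\in\{0,1\}$. A sequence of edges $E_1,\ldots,E_k$ is *$\nu$-feasible by round $n$* if there are rounds $n_1,\ldots,n_k\in\{1,\ldots,n\}$ such that $E_i$ is up in round $n_i$ and $n_{i+1}\ge n_i+\nu$. The case $\nu=1$ describes one exchange per round. The case $\nu=0$ allows any number of exchanges per round, as is needed for exact inference on a subgraph.

**Lemma 1:** Let $E_1,E_2,\ldots$ be distinct edges. For $n\ge1$, let $X_n$ be the length of the longest prefix that is $\nu$-feasible by round $n$. Then

$$\Pr(X_n=0)=p(1-\beta)^{n-1},\qquad\mathbb E[X_n+1]\le\frac{n+2/\beta}{\nu+\tau}.$$

**Proof**: The first formula is the probability that $E_1$ is down throughout. For the second, let a token cross each edge as early as possible. Its arrival time at $E_i$ depends only on the earlier edges. Its waiting times $\omega_i$ are therefore independent, with $\Pr(\omega_i\ge j)=p(1-\beta)^{j-1}$ for $j\ge1$, and they have mean $\tau$.

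The token crosses $E_k$ in round $n_k=1-\nu+\sum_{i\le k}(\nu+\omega_i)$, and $X_n+1$ is the first $k$ with $n_k>n$. The token attempts this edge in round $n+1$, and after a failed attempt the next succeeds with probability $\beta$. Hence $\mathbb E\,n_{X_n+1}\le n+1+1/\beta$. Wald's identity gives the bound. □

## III. An Accelerated Protocol with Local Memory

### A. A contraction on directed edges

Call the directed edges $s\to t$ of $\mathcal G$ *arcs*, and add two loop arcs $s^+,s^-$ at each node $s$. Loops never fail. A value attached to an arc is stored at the node that the arc enters.

Given a certificate $v$, put $A_{s,t}=\sqrt{|R_{s,t}|v_t/(\rho v_s)}$, so that $\sum_tA_{s,t}^2\le1$. Define a map $A$ from node vectors to arc vectors, and a map $\Pi$ on arc vectors, by

$$(Ax)_{s\to t}=A_{s,t}x_s,\qquad(Ax)_{s^\pm}=\Big(\tfrac12\big(1-\textstyle\sum_tA_{s,t}^2\big)\Big)^{1/2}x_s,$$

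$$(\Pi\psi)_{s\to t}=\operatorname{sgn}(R_{s,t})\,\psi_{t\to s},\qquad(\Pi\psi)_{s^\pm}=\pm\psi_{s^\pm}.$$

The matrix $\Pi$ is symmetric and orthogonal, and $A^TA=I$. Also $A^T\Pi A=R/\rho$, because $A_{s,t}A_{t,s}=|R_{s,t}|/\rho$ and the two loops cancel. Set

$$\gamma=\frac\rho{1+\sqrt{1-\rho^2}},\qquad W=\gamma(2AA^T-I)\Pi,\qquad\xi=(1+\gamma^2)Ah,$$

$$\widehat x(\psi)=\frac{2\gamma A^T\Pi\psi+(1+\gamma^2)h}{1-\gamma^2}.$$

We will use the identities $2\gamma=\rho(1+\gamma^2)$ and $1-\gamma^2=(1+\gamma^2)\sqrt{1-\rho^2}$. From $h_s$ and the entries of $\psi$ that it stores, node $s$ can compute $\widehat x(\psi)_s$ and the entries of $W\psi+\xi$ on its outgoing arcs.

**Proposition 1:** We have $\|W\|\le1-\sqrt\varepsilon$. If $\psi^*$ is the solution of $\psi^*=W\psi^*+\xi$, then every $\psi$ satisfies

$$\operatorname{err}(\widehat x(\psi))\le\|\psi-\psi^*\|^2/\|\psi^*\|^2.$$

**Proof**: The matrix $2AA^T-I$ is a reflection, so $\|W\|=\gamma\le(1-\varepsilon)/(1+\sqrt\varepsilon)=1-\sqrt\varepsilon$. Put $\psi^*=Ax-\gamma\Pi Ax$. Then $A^T\Pi\psi^*=(R/\rho-\gamma I)x$, and substitution gives

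$$\psi^*-W\psi^*=(1+\gamma^2)AJx=\xi,\qquad\widehat x(\psi^*)=x,\qquad\|\psi^*\|^2=(1+\gamma^2)x^TJx.$$

Moreover, $\|\widehat x(\psi)-x\|^2\le\frac{\rho^2}{1-\rho^2}\|\psi-\psi^*\|^2$. The claim follows because $\varepsilon\rho^2(1+\gamma^2)/(1-\rho^2)\le2\rho^2/(1+\rho)\le1$. □

This is the only place where the upper bound uses walk-summability.

### B. Iteration with stored messages

Consider vectors $u$ with $B$ coordinates per arc. An affine map $\Phi$ is *local* if each coordinate of $\Phi(u)$ on an arc $s\to t$ is the sum of a term that $s$ can compute and a term that $t$ can compute.

Group the rounds into *frames* of length $f=\lceil B/b\rceil$. Assign each coordinate a fixed round of the frame, called its *slot*, with at most $b$ coordinates of an arc in any slot. Both terms are computed at the start of a frame, and the sender transmits its term in the slot. At the end of frame $m$, coordinate $i$ becomes

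$$u_i^{(m)}=\begin{cases}\Phi(u^{(m-1)})_i&\text{if its link was up in its slot},\\u_i^{(m-1)}&\text{otherwise}.\end{cases}\tag{4}$$

This is the memory rule of [1, 3], applied to $\Phi$.

**Lemma 2:** Assume condition (2). Let $\|\cdot\|_*$ be a Euclidean norm with positive coordinate weights. Suppose that $12a\le\kappa\le1$ and

$$\|\Phi(u)-\Phi(u')\|_*^2\le(1-\kappa)\|u-u'\|_*^2\quad\text{for all }u,u'.$$

Condition on an initial part of the history that ends before the first frame and determines $\Phi$ and $u^{(0)}$. Suppose that each link is then down with probability at most $2a$ in each round of the first frame. If $u^*$ is the fixed point of $\Phi$, then

$$\mathbb E\|u^{(m)}-u^*\|_*^2\le(1-\lambda)^m\|u^{(0)}-u^*\|_*^2,$$

where $\lambda=\frac12\min\{\kappa,\beta'\}$ and $\beta'=\frac12(1-(1-\beta)^f)$. Furthermore,

$$f/\lambda\le6f/\kappa+4/\beta.\tag{5}$$

The proof is in Appendix A. Its idea is that a fresh value is reused only $O(a)$ times in expectation. Stored messages thus inflate the squared error by a factor $1+O(a)$, which a contraction margin of order $a$ can absorb.

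### C. Stages and carried residuals

If $\sqrt\varepsilon\ge12a$, Lemma 2 applies directly to $\psi\mapsto W\psi+\xi$. The main case is

$$\sqrt\varepsilon<12a\le1/4,\tag{6}$$

in which $W$ contracts too weakly for the lemma. Put $\eta=24a\le1/2$. Starting from $y_0=0$, we compute *stages* $y_1,y_2,\ldots$ that approximately satisfy

$$y_i=(1-\eta)(Wy_i+\xi)+\eta y_{i-1}.$$

Let $Y_k=y_1+\cdots+y_k$. The total residual of the first $k$ stages is

$$\begin{aligned}d_k&=\sum_{i=1}^k\big[(1-\eta)(Wy_i+\xi)+\eta y_{i-1}-y_i\big]\\&=(1-\eta)(WY_k+k\xi)-\big[(1-\eta)Y_k+\eta y_k\big].\end{aligned}\tag{7}$$

On each arc, the sender can compute the first term in the last line, and the receiver can compute the second. Neither needs to know $d_k$ itself.

An *epoch* produces $B$ new stages. Suppose that stages $1,\ldots,k$ are complete. For $u=(u_1,\ldots,u_B)$, with $u_0$ standing for $y_k$, define

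$$\Phi_k(u)_i=(1-\eta)(Wu_i+\xi)+\eta u_{i-1}+\mathbf 1\{i=1\}\,d_k,\qquad\|u\|_*^2=\sum_{i=1}^B4^{-i}\|u_i\|^2.\tag{8}$$

The map $\Phi_k$ is local by (7). The shift $(u_1,\ldots,u_B)\mapsto(0,u_1,\ldots,u_{B-1})$ has norm at most $1/2$ with respect to $\|\cdot\|_*$. Hence the linear part of $\Phi_k$ has norm at most $1-\eta/2$, and we may take $\kappa=\eta/2=12a$ in Lemma 2. With the corresponding $\lambda$, an epoch consists of three steps:

1) Unless $k=0$, pause for $\lceil L/\beta\rceil$ rounds.
2) Initialize $u_i=y_k$ for all $i$, and run (4) with $\Phi_k$ for $\lceil6B/\lambda\rceil$ frames.
3) Set $y_{k+i}=u_i$ for $1\le i\le B$, and update the running sum $Y$.

Only $O(B)$ numbers per arc are stored. After the last epoch, the nodes output $\widehat x(y)$ for the final stage $y$.

The pause is needed because the current error may be concentrated on links that are still down. Computing $B$ stages together spreads the cost of that pause. Carrying $d_k$ forward lets an epoch stop at an accuracy that does not depend on $\varepsilon$ or $\delta$.

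## IV. Convergence Analysis

The following proposition, proved in Appendix B, bounds the error after each epoch.

**Proposition 2:** Assume (2) and (6), and put $\mu=(1-\eta)\sqrt\varepsilon/\eta$. For every multiple $k$ of $B$,

$$\mathbb E\|y_k-\psi^*\|^2\le2(1+\mu)^{-k}\|\psi^*\|^2.$$

It remains to choose $B$ and count rounds.

**Theorem 1:** There is an absolute constant $C$ such that, for all integers $b\ge1$ and all $0<\delta<1$,

$$T_b(\delta)\le C\left(\frac{1+\tau+\sqrt{\tau L/b}}{\sqrt\varepsilon}+\frac1\beta\right)\log\frac2\delta.$$

A deterministic linear protocol storing $O(L)$ numbers per arc attains this bound under every failure process satisfying condition (2). Besides the parameters and $h_s$, node $s$ uses only its row of $R$ and the certificate entries of itself and its neighbors.

**Proof**: There are three cases.

*Case 1: $a\le1/48$ and $\sqrt\varepsilon\ge12a$.* Apply Lemma 2 to $\Phi(\psi)=W\psi+\xi$, starting from zero, with $f=1$ and $\kappa=\sqrt\varepsilon$. By (5) and Proposition 1, it suffices to use $\lceil(6/\sqrt\varepsilon+4/\beta)\log(1/\delta)\rceil$ rounds.

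*Case 2: (6) holds.* Here $\sqrt\varepsilon/(48a)\le\mu\le1/2$. By Propositions 1 and 2, it suffices to complete

$$K=\Big\lceil\frac2\mu\log\frac2\delta\Big\rceil=O\Big(\frac a{\sqrt\varepsilon}\log\frac2\delta\Big)$$

stages. Take $B=\min\{K,L,\lceil\sqrt{\tau Lb}\rceil\}$ and run $\lceil K/B\rceil$ epochs. These contain at most $2K$ stages.

By (5), step 2 costs $O(f/a+1/\beta)$ rounds per stage, and $f\le2+\sqrt{\tau L/b}$. If $B=K$, there is no pause. Otherwise $B\ge\min\{L,\sqrt{\tau Lb}\}$, so the pauses cost

$$O\Big(\frac L{\beta B}\Big)=O\Big(\frac{1+\sqrt{L/(\tau b)}}\beta\Big)$$

rounds per stage. Multiply these costs by $2K$ and use $a/\beta\le2\tau$. The total is

$$O\Big(\frac{1+\tau+\sqrt{\tau L/b}}{\sqrt\varepsilon}\log\frac2\delta\Big).$$

*Case 3: $a>1/48$.* Now $p>1/49$, so $1/\beta<49\tau$. Treat $1+\lceil5/\beta\rceil=O(\tau)$ consecutive rounds as one long round, throughout which each message is repeated. Whatever the earlier history, the probability that all copies are lost is at most $e^{-5}<1/96$. The long rounds therefore satisfy condition (2) with parameters $1/96$ and $1/2$. Cases 1 and 2 show that $O(\varepsilon^{-1/2}\log(2/\delta))$ long rounds suffice. □

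Beyond Proposition 1, the proof uses only that $W$ is local and has norm at most $1-\sqrt\varepsilon$. The same number of rounds thus suffices to find the fixed point of any affine recursion on arcs with these two properties, to relative mean squared error $\delta$.

## V. Lower Bounds

Throughout this section, the links are independent stationary Markov chains.

### A. Arbitrary protocols

The next theorem is proved in Appendix C. It combines Lemma 1 with the standard argument that information must travel along a long path, as used for reliable networks in [18].

**Theorem 2:** For $0<\delta\le(p/28)^2$ and every $b$,

$$T_b(\delta)\ge\frac1{28}\left(\frac{1+\tau}{\sqrt\varepsilon}+\frac1\beta\right)\log\frac1\delta.$$

The bound holds already for attractive models on cycles. It applies to randomized nonlinear protocols with unlimited messages and advance knowledge of all failures. If any number of exchanges is allowed per round, it holds with $\tau$ in place of $1+\tau$.

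**Corollary 1:** Let $0<\delta\le(p/28)^2$. If $b\ge L$, or $\tau\le1/L$, or $\tau\ge L$, then

$$T_b(\delta)=\Theta\left(\Big(\frac{1+\tau}{\sqrt\varepsilon}+\frac1\beta\Big)\log\frac1\delta\right),$$

with absolute constants. In all other cases, the upper and lower bounds differ by a factor $O(\sqrt L)$.

**Proof**: Each of the three conditions implies $\sqrt{\tau L/b}\le1+\tau$. In general, $\sqrt{\tau L/b}\le\sqrt L\,(1+\tau)$. □

### B. Embedded subgraph iterations

We now turn to the algorithms of [1, Section III-C], counting one iteration as one round. Iteration $n$ performs exact inference on a subgraph $\mathcal S_n$ whose links are up, using fresh or stored messages on the other edges.

The weight $\phi(w)$ of a walk $w=w_0\cdots w_\ell$ is the product of the entries of $R$ along it. We use the following description from [1, Proposition 1 and equations (18)–(20)]. With zero initial guess, $\widehat x_t^{(n)}$ is the sum of $h_{w_0}\phi(w)$ over the walks ending at $t$ in a set $\mathcal W_n$, each counted once. The set $\mathcal W_0$ is empty. The walks ending at a node that is not updated are unchanged. A walk of $\mathcal W_n$ ending at an updated node has one of two forms:

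- it lies in $\mathcal S_n$; or
- it consists of a walk in $\mathcal W_r$, one hop $s\to t$, and a walk in $\mathcal S_n$, where $r<n$ is the index of the estimate of $s$ held by $t$.

In the second form, the held message crossed the link in round $r+1$, or else it crossed in round $r$ and the link belonged to $\mathcal S_r$.

**Theorem 3:** For every $n\ge1$, there is an attractive model in $\mathcal M_\varepsilon$ on a 3-regular graph such that, for $h=\mathbf 1$, every such iteration started at zero satisfies

$$\mathbb E\operatorname{err}(\widehat x^{(n)})\ge\frac12\exp\Big(-\frac{12\varepsilon(n+2/\beta)}\tau\Big).$$

The subgraphs need not be tractable, and they may be chosen with advance knowledge of all failures. If they are restricted to be forests, the bound holds with $1+\tau$ in place of $\tau$ for an attractive model on a complete graph.

The proof is in Appendix D. In particular, every adaptive rule for choosing forests needs at least

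$$\frac{1+\tau}{12\varepsilon}\log\frac1{2\delta}-\frac2\beta$$

iterations in the worst case. Thus the rate in Theorem 1 cannot be reached by choosing better subgraphs.

### C. Synchronized iterations

Under a synchronizer, a node completes step $j+1$ once it has received the step-$j$ values of all its neighbors. Values are retransmitted until they arrive. Synchronization penalties are classical [19]. The following version for our failure model is proved in Appendix E.

**Proposition 3:** On a 3-regular graph of girth greater than $2n+1$, the expected number of steps completed by a given node in $n$ rounds is at most $(L+1)(2\beta n+1)$.

Even at degree three, a synchronizer can therefore cost $\Omega(1/(\beta L))$ rounds per step over a long run. Chebyshev iteration prescribes $\Theta(\varepsilon^{-1/2}\log(1/\delta))$ steps, which gives its entry in the table of Section I.

## VI. Conclusion

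We have determined, up to absolute constants, the worst-case number of rounds for high-accuracy estimation in known walk-summable models over independent Markov links, when messages hold $L$ scalars. Square-root acceleration survives bursty failures. Its multiplicative cost is $1+\tau$, the mean time that one packet needs to cross one link, and the outage length otherwise enters only additively.

Three questions remain. For scalar messages and $1/L<\tau<L$, our bounds leave a gap of up to $O(\sqrt L)$. We have treated the certificate as precomputed, and we do not know whether the same rate is possible when it must be found over the failing links. Finally, our orthogonal recursion depends on walk-summability, and it is open whether the mean waiting time governs the optimal rate for all positive-definite models.

## Appendix

### A. Proof of Lemma 2

Fix a coordinate, and condition on the history through its slot in some frame. By (3), its link is down in the next slot with probability at most $2a\beta'$ if it is now up. If it is now down, this probability is at most $1-2(1-a)\beta'\le1-\beta'$.

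After frame $m\ge1$, the coordinate either has never been refreshed, or holds its entry of $\Phi(u^{(j-1)})$, where $j$ is the last frame in which it was refreshed. The first event has probability at most $2a(1-\beta')^{m-1}$.

The history before frame $j$ determines $u^{(j-1)}$. Given that history, the probability that $j$ is the last refresh is at most $1$ for $j=m$, and at most $2a\beta'(1-\beta')^{m-j-1}$ for $j<m$. These bounds are the same for every coordinate, so no independence between links is needed to sum them. Writing $\Delta_m=\mathbb E\|u^{(m)}-u^*\|_*^2$, we obtain

$$\Delta_m\le2a(1-\beta')^{m-1}\Delta_0+(1-\kappa)\Big[\Delta_{m-1}+2a\beta'\sum_{j=1}^{m-1}(1-\beta')^{m-j-1}\Delta_{j-1}\Big].$$

Let $\theta=1-\lambda$, and assume inductively that $\Delta_j\le\theta^j\Delta_0$ for $j<m$. Since $\theta-(1-\beta')\ge\beta'/2$,

$$\sum_{j=1}^{m-1}(1-\beta')^{m-j-1}\theta^{j-1}=\frac{\theta^{m-1}-(1-\beta')^{m-1}}{\theta-(1-\beta')}\le\frac{2\theta^{m-1}}{\beta'}.$$

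Using $6a\le\kappa/2$, we conclude that

$$\Delta_m\le\big[2a+(1-\kappa)(1+4a)\big]\theta^{m-1}\Delta_0\le(1-\kappa/2)\theta^{m-1}\Delta_0\le\theta^m\Delta_0.$$

Finally, $(1-\beta)^f\le1/(1+f\beta)$ gives $1/\beta'\le2+2/(f\beta)$. Hence $f/\lambda\le2f/\kappa+4f+4/\beta$, which implies (5). □

### B. Proof of Proposition 2

Define

$$H=I-(1-\eta)W,\qquad Q=\eta H^{-1},\qquad D=I-Q.$$

For any vector $e$, the identity $HQe=\eta e$ gives $De=\frac{1-\eta}\eta(I-W)Qe$. Since $\|W\|\le1-\sqrt\varepsilon$,

$$\langle Qe,De\rangle\ge\mu\|Qe\|^2.\tag{9}$$

Expanding $\|e\|^2=\|Qe+De\|^2$ now shows that $\|Q\|\le1$ and $\|D\|\le1$.

Let $e_i=y_i-\psi^*$, $c_i=H^{-1}d_i$, and $z_i=e_i+c_i$. The $i$th summand in (7) equals $\eta e_{i-1}-He_i$. Therefore, for every failure pattern,

$$c_{i+1}=c_i+Qe_i-e_{i+1},\qquad z_{i+1}=Qe_i+c_i=z_i-De_i.\tag{10}$$

We first record a deterministic consequence.

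**Lemma 3:** For every $i\ge0$,

$$(1+\mu)\|z_{i+1}\|^2\le\|z_i\|^2-\tfrac12\|De_i\|^2+3\|c_i\|^2.$$

**Proof**: By (9) and (10),

$$\begin{aligned}\|z_i\|^2-\|z_{i+1}\|^2&=2\langle Qe_i,De_i\rangle+2\langle c_i,De_i\rangle+\|De_i\|^2\\&\ge2\mu\|Qe_i\|^2-2\|c_i\|^2+\tfrac12\|De_i\|^2.\end{aligned}$$

Now use $2\|Qe_i\|^2\ge\|z_{i+1}\|^2-2\|c_i\|^2$ and $\mu\le1/2$. □

**Proof of proposition**: Consider the epoch following stage $k$. Condition on the history through the end of the preceding epoch, and write $\mathbb E_k$ for the conditional expectation. After the pause, (3) shows that each link is down in each round with conditional probability at most $a+e^{-L}\le2a$. For $k=0$ there is no conditioning, and this probability is at most $a$. Lemma 2 applies in both cases.

The fixed point $u^*$ of (8) satisfies $u_i^*-\psi^*=Q^ie_k+Q^{i-1}c_k$. Thus

$$u_i^*-y_k=Q^{i-1}c_k-\sum_{j=0}^{i-1}Q^jDe_k.$$

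Put $S=\|c_k\|^2+\|De_k\|^2$. By the Cauchy-Schwarz inequality, $\|u_i^*-y_k\|^2\le(1+i^2)S$. Since $\sum_{i\ge1}4^{-i}(1+i^2)=29/27$, the initial squared error of the epoch in the norm $\|\cdot\|_*$ is at most $2S$. The final errors $\zeta_i=y_{k+i}-u_i^*$ therefore satisfy

$$\mathbb E_k\|\zeta\|_*^2\le2e^{-6B}S.\tag{11}$$

Next we bound the carried residuals. By (10), $c_{k+1}=-\zeta_1$, and $c_{k+i}-c_{k+i-1}=Q\zeta_{i-1}-\zeta_i$ for $2\le i\le B$. Hence $c_{k+i}=-\zeta_i-D\sum_{j<i}\zeta_j$, and

$$\|c_{k+i}\|^2\le\Big(\sum_{j\le i}\|\zeta_j\|\Big)^2\le\tfrac43\,4^i\|\zeta\|_*^2.\tag{12}$$

Let $U_i=\|z_i\|^2+4\|c_i\|^2$. Apply Lemma 3 at index $k+i$, multiply by $(1+\mu)^i$, and sum over $0\le i<B$. Discard the terms in $De_{k+i}$ for $i>0$, and add $4(1+\mu)^B\|c_{k+B}\|^2$ to both sides. This gives

$$\begin{aligned}(1+\mu)^BU_{k+B}&\le U_k-\tfrac12\|De_k\|^2-\|c_k\|^2+4\sum_{i=1}^B2^i\|c_{k+i}\|^2\\&\le U_k-\tfrac12S+8^{B+1}\|\zeta\|_*^2,\end{aligned}$$

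where the last step uses (12). By (11), the conditional expectation of the final term is at most $16(8e^{-6})^BS\le S/2$. It follows that

$$\mathbb E_kU_{k+B}\le(1+\mu)^{-B}U_k.$$

The proposition follows by iteration, since $U_0=\|\psi^*\|^2$ and $\|e_k\|^2\le2U_k$. □

### C. Proof of Theorem 2

Let $\nu=1$ for one exchange per round, and $\nu=0$ for unlimited exchanges. Suppose that $n\ge1$ rounds suffice on every cycle.

Consider the cycle on $\{0,\ldots,N-1\}$ with all edge weights $\rho/2$. It belongs to $\mathcal M_\varepsilon$. If $h$ is the indicator vector of node $0$, substitution shows that

$$x_t=\frac{\gamma^t+\gamma^{N-t}}{(1-\gamma^N)\sqrt{1-\rho^2}},\qquad x^TJx=x_0.$$

Run the protocol on $h$ and on $-h$, with the same failures and the same random choices. Call $t\ne0$ *uninformed* if neither of the two paths from $0$ to $t$ is $\nu$-feasible by round $n$. No chain of delivered messages then leads from $0$ to $t$, so $t$ gives the same output in both runs. Its two squared errors average to at least $x_t^2$. Therefore

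$$\delta\ge\frac\varepsilon{x_0}\sum_{t\ne0}x_t^2\Pr(t\text{ is uninformed}).$$

Let $N\to\infty$. For each of the two nodes at a fixed distance $t\ge1$ from $0$, the probability of being uninformed tends to $\Pr(X_n<t)$, with $X_n$ as in Lemma 1. Fatou's lemma gives

$$\delta\ge\frac{2\varepsilon}{\sqrt{1-\rho^2}}\sum_{t\ge1}\gamma^{2t}\Pr(X_n<t)=\frac{2\,\mathbb E\gamma^{2(X_n+1)}}{(1+\rho)(1+\gamma^2)}\ge\frac12\mathbb E\gamma^{2(X_n+1)}.\tag{13}$$

We use (13) twice. First, $\rho\ge1/2$ implies $\gamma^2\ge(2-\sqrt3)^2>1/14$. Keeping only the event $X_n=0$ gives

$$\delta\ge\frac p{28}(1-\beta)^n\ge\sqrt\delta\,e^{-2\beta n}.$$

Thus $4n\ge\beta^{-1}\log(1/\delta)$. Since $\log(1/\delta)>4$, we also have $n\ge1/\beta$.

Second, $\cosh(\log(1/\gamma))=1/\rho$ implies $\log(1/\gamma)\le\sqrt{2\varepsilon/\rho}\le2\sqrt\varepsilon$. Lemma 1 gives $\mathbb E[X_n+1]\le3n/(\nu+\tau)$. By (13) and Jensen's inequality,

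$$\sqrt\delta\ge2\delta\ge\exp\Big(-\frac{12\sqrt\varepsilon\,n}{\nu+\tau}\Big).$$

Thus $24n\ge(\nu+\tau)\varepsilon^{-1/2}\log(1/\delta)$. Adding the two bounds proves the theorem. □

### D. Proof of Theorem 3

Induction on the description in Section V-B gives two facts. Every walk in $\mathcal W_n$ is $0$-feasible by round $n$. A walk in $\mathcal W_n$ that uses no edge of $\mathcal S_1\cup\cdots\cup\mathcal S_n$ is $1$-feasible by round $n$.

On a $d$-regular graph, give every edge weight $\rho/d$ and take $h=\mathbf 1$. Then $x=\mathbf 1/\varepsilon$, and $\operatorname{err}(\widehat x)$ is the average of $(1-\varepsilon\widehat x_t)^2$ over the nodes. Let $w_0w_1\cdots$ be a simple random walk with a uniform starting point, independent of the failures and the subgraphs. The walk-sum formula gives

$$\mathbb E\,\frac1{|V|}\sum_t\big(1-\varepsilon\widehat x_t^{(n)}\big)=\varepsilon\sum_{\ell\ge0}\rho^\ell\Pr(w_0\cdots w_\ell\notin\mathcal W_n)=:M.\tag{14}$$

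By Jensen's inequality, $\mathbb E\operatorname{err}(\widehat x^{(n)})\ge M^2$.

*Arbitrary subgraphs.* Take $d=3$. Let $\Lambda$ be the least $\ell$ for which $w_0\cdots w_\ell$ is not $0$-feasible by round $n$. Then $M\ge\mathbb E\rho^\Lambda$, and the right side does not depend on the subgraphs. There are 3-regular graphs of arbitrarily large girth [20]. As the girth grows, $\mathbb E\rho^\Lambda$ converges to its value on the infinite 3-regular tree.

On that tree, list the distinct edges of the walk in order of first traversal, and let $\ell_k$ be the step at which the $k$th appears. The distance from $w_0$ has drift at least $1/3$, and reaching distance $k$ requires $k$ distinct edges. Optional stopping gives $\mathbb E\ell_k\le3k$.

Define $X_n$ along this list of edges, with $\nu=0$. Its conditional law is the same for every walk, so it is independent of the walk. A subsequence of a feasible sequence is feasible, and hence $\Lambda\le\ell_{X_n+1}$. By Lemma 1 and Jensen's inequality,

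$$\mathbb E\rho^\Lambda\ge\rho^{3\mathbb E[X_n+1]}\ge\rho^{3(n+2/\beta)/\tau}.$$

For sufficiently large girth, we therefore have $M^2\ge\frac12\rho^{6(n+2/\beta)/\tau}$. The first claim follows from $\rho\ge e^{-2\varepsilon}$.

*Forests.* Take the complete graph on $N$ nodes. The $n$ forests contain fewer than $nN$ edges in total, and each step of the random walk uses a uniformly distributed edge. Fix $\ell$. With probability $1-o(1)$ as $N\to\infty$, the first $\ell$ steps use distinct edges outside all the forests. This estimate is uniform over the rules for choosing forests. Hence

$$\Pr(w_0\cdots w_\ell\in\mathcal W_n)\le\Pr(X_n\ge\ell)+o(1),$$

where now $\nu=1$. By (14) and dominated convergence,

$$M\ge\mathbb E\rho^{X_n+1}-o(1)\ge\rho^{(n+2/\beta)/(1+\tau)}-o(1).$$

Taking $N$ sufficiently large proves the second claim. □

### E. Proof of Proposition 3

Let $k_t(n)$ be the number of steps completed by $t$ after round $n$, with $k_t(0)=0$. It depends only on the links within distance $n$ of $t$, so we may work on the infinite 3-regular tree rooted at $t$. Neighbors $s,s'$ satisfy $k_s(n)\le k_{s'}(n)+1$. If their link is down in all of the rounds $n'+1,\ldots,n$, they also satisfy $k_s(n)\le k_{s'}(n')+1$.

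Put $m=\lfloor1/\beta\rfloor$, and cover the first $n$ rounds by $K=\lceil n/m\rceil\le2\beta n+1$ consecutive windows of length $m$. A given link is down throughout a given window with probability $p(1-\beta)^{m-1}\ge p/3$.

Search the links below $t$ in breadth-first order until one is found that is down throughout the last window. If its lower endpoint $t'$ has depth $j$, the two inequalities above give

$$k_t(Km)\le j+k_{t'}((K-1)m).$$

The number of links examined is at least $2^j-1$ and has mean at most $3/p$. By concavity, $\mathbb Ej\le\log_2(1+3/p)\le L+1$.

No link below $t'$ has been examined, so the search can be repeated there for the preceding window. After $K$ repetitions, we obtain $\mathbb Ek_t(n)\le\mathbb Ek_t(Km)\le K(L+1)$. □
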